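# Characterizing and Extending the Observation Schemes of Testing by Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing by convex optimization separates two convex sets of parameters by minimizing a worst-case exponential loss over affine classifiers. It is near-optimal in every dimension when the model is a *good observation scheme*, but the known good schemes are all built from Gaussian, Poisson and discrete observations. In this work, we characterize all good schemes. In particular, an exponential family is good on its whole mean space exactly when its covariance is a concave function of its mean, and there are new irreducible examples in every dimension. The condition is necessary: without it, the risk bound of the method fails for *every* test. We then extend the theory to all regular exponential families. The worst-case ratio between the error exponents of the best test and the best affine test equals an explicit constant $\Gamma$, which measures how far the covariance is from concave.

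## 1 Introduction

Testing by convex optimization is a method for deciding between composite hypotheses (Goldenshluger, Juditsky and Nemirovski, 2015). Given convex sets $X$ and $Y$ of parameters, it chooses a classifier $\phi$ whose exponential losses, $\mathbb E e^{-\phi}$ on $X$ and $\mathbb E e^{\phi}$ on $Y$, are small in the worst case. If the model is a good observation scheme, the optimal loss equals the largest Bhattacharyya coefficient between a member of $X$ and a member of $Y$. The composite problem is then essentially no harder than its hardest pair, whatever the dimension. This fact underlies a theory of near-optimal multiple testing, sequential testing and estimation (Juditsky and Nemirovski, 2020).

The hypotheses in this theory are very general, but the list of models is short. To our knowledge, every published good scheme comes from the Gaussian, Poisson and discrete models by taking products and affine submodels. Affine classifiers can be constructed in many other models, but the general guarantee of near-optimality is then lost (Juditsky and Nemirovski, 2016). It has been unclear which other good schemes exist, whether goodness is needed, and how much is lost without it.

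In this work, we answer these three questions in terms of the *variance function* $V$, which maps the mean of an exponential family to its covariance. Goodness is a concavity property of $V$. When $V$ is not concave, some convex hypotheses are exponentially harder to test than the bound for good schemes would allow. Finally, the worst-case loss of affine tests is exactly the factor by which $V$ violates Jensen's inequality. This gives near-optimal affine tests and estimators for models such as stratified contingency tables.

### 1.1 Related Work

The reduction of composite testing to a hardest pair goes back to Le Cam (1973) and Birgé (1984) for convex sets of distributions, and to Burnashev (1979) for convex sets of Gaussian means. Donoho (1994) proved the near-optimality of affine estimators under Gaussian noise. Juditsky and Nemirovski (2009) introduced the condition studied here for estimation, and Goldenshluger et al. (2015) applied it to testing. Dalalyan (2015) relates the method to convex surrogate losses in classification. Guigues et al. (2017) treat additive non-Gaussian noise by Euclidean separation.

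The closest work is that of Polyanskiy and Wu (2019). They show that two-point bounds are tight up to constants for estimating linear functionals in exponential families whose standard deviations are concave in the mean, and they note that goodness implies this condition. We obtain necessary and sufficient conditions, together with an exact constant for families that violate them.

Bauschke and Borwein (2001) proved that a Bregman divergence is jointly convex exactly when the inverse Hessian of its generator is concave. Our Lemma 4.1 is a Legendre-dual form of their calculation, and Lemma 6.1 is a quantitative version of one direction. We also use the classical techniques of bounding risk from below by mixtures and of separating divergence neighborhoods by a hyperplane.

## 2 Preliminaries

**Good schemes.** We follow the definition of Goldenshluger et al. (2015). Later work calls these schemes *simple*.

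**Definition 2.1 (Good observation scheme).** Let $p_\xi$ be probability densities with respect to a $\sigma$-finite measure of full support on a Polish space, with $\xi$ in a relatively open convex set. Suppose they are positive, jointly continuous, and dominated by an integrable function on each compact set of parameters. Let $\mathcal F$ be a finite-dimensional space of continuous functions containing the constants and all $\log(p_\xi/p_{\xi'})$. The scheme is *good* if $\xi\mapsto\log\mathbb E_\xi e^{\phi}$ is finite and concave for every $\phi\in\mathcal F$.

**Exponential families.** Let $\pi$ be a measure on $\mathbb R^d$, let $A(\theta)=\log\int e^{\theta\cdot x}\pi(dx)$, and let $\Theta=\{A<\infty\}$. We assume the following throughout.

**Assumption 2.1 (Regularity).** The set $\Theta$ is nonempty and open, and $\pi$ is not supported on a hyperplane.

Then $\nabla A$ is a diffeomorphism from $\Theta$ onto the *mean space* $\mathcal M$, the interior of the convex hull of the support (Brown, 1986). Denote its inverse by $\theta(\mu)$. Let $P_\mu$ be the member with mean $\mu$, with density $p_\mu$, and let $T$ denote an observation. Define
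$$V(\mu)=\nabla^2A(\theta(\mu)),\qquad \|h\|_\mu^2=h^\top V(\mu)^{-1}h,\qquad \Lambda_\mu(a)=\log\mathbb E_\mu e^{a\cdot T}.$$

Write $D(m\|\mu)=\mathrm{KL}(P_m\|P_\mu)$. This is the Bregman divergence of the conjugate $A^*$, whose Hessian is $V^{-1}$. Hence
$$D(m\|\mu)=\int_0^1(1-t)\,\|m-\mu\|^2_{\mu+t(m-\mu)}\,dt, \tag{2.1}$$
$$\Lambda_\mu(a)\ge a\cdot m-D(m\|\mu),\quad\text{with equality if }\theta(m)=\theta(\mu)+a. \tag{2.2}$$

For $s\in[0,1]$, let $C_s(\mu,\nu)=-\log\int p_\mu^sp_\nu^{1-s}$, and let $m_s$ have natural parameter $s\theta(\mu)+(1-s)\theta(\nu)$. Then $p_\mu^sp_\nu^{1-s}=e^{-C_s}p_{m_s}$, which gives
$$sD(m\|\mu)+(1-s)D(m\|\nu)=C_s(\mu,\nu)+D(m\|m_s). \tag{2.3}$$
The Bhattacharyya distance is $B=C_{1/2}$, and the Chernoff information is $C=\max_sC_s$.

**Tests.** The $N$-fold product of a family has $N$ independent components, each with its own mean. It is an exponential family with mean space $\mathcal M^N$. *Hypotheses* are disjoint nonempty compact convex sets $X,Y\subset\mathcal M^N$. We write $B(X,Y)$ and $C(X,Y)$ for the minima over $X\times Y$.

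A test receives $n$ i.i.d. observations, and its *risk* is its largest error probability over $X\cup Y$. An *affine test* accepts $X$ when $\phi(\bar T)\ge0$, where $\phi$ is affine and $\bar T$ is the sample mean. By Markov's inequality its risk is at most $\mathcal R(\phi)^n$, where
$$\mathcal R(\phi)=\max\Big\{\sup_{\mu\in X}\mathbb E_\mu e^{-\phi(T)},\ \sup_{\nu\in Y}\mathbb E_\nu e^{\phi(T)}\Big\}.$$
Cauchy–Schwarz gives $\mathcal R(\phi)\ge e^{-B(X,Y)}$. The basic theorem on good schemes says that this bound is attained.

**Lemma 2.1 (Goldenshluger et al., 2015).** In a good scheme and in all its products, some $\phi\in\mathcal F$ has $\mathcal R(\phi)=e^{-B(X,Y)}$.

**The concavity defect.** Concavity of $V$ always refers to the positive semidefinite order.

**Definition 2.2 (Concavity defect).** Let $\Gamma\in[1,\infty]$ be the least constant such that
$$\sum_i\lambda_iV(m_i)\preceq\Gamma\cdot V\Big(\sum_i\lambda_im_i\Big)$$
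for all finite convex combinations of points $m_i\in\mathcal M$.

Thus $\Gamma=1$ exactly when $V$ is concave. The defect of a product is the largest defect of a factor, because its variance function is block diagonal. The next lemma is proved in Appendix A.

**Lemma 2.2.** If $\Gamma<\infty$, then $\Theta=\mathbb R^d$ and every exposed point of $\overline{\mathcal M}$ is an atom of $\pi$.

## 3 Overview of results

**Characterization of good schemes:** Every good scheme is a convex set of means in an exponential family, and goodness says that certain directional variances lie below their tangent planes. On the whole mean space this is concavity of $V$. We give a continuum of new examples on the line and an irreducible one in each higher dimension. We also prove that there are no new examples on the whole mean space among families that have a density, are infinitely divisible, or have binary statistics.

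**Necessity for arbitrary tests:** In a good scheme, one observation suffices for risk $e^{-B(X,Y)}$. If $V$ is not concave, we construct hypotheses with $B(X,Y)\to\infty$ on which every test has risk at least $e^{-(1-c)B(X,Y)}$, for a fixed $c>0$.

**The exact loss of affine tests:** Some affine classifier always has $\mathcal R(\phi)\le e^{-B(X,Y)/\Gamma}$. As a result, affine tests and estimators match any procedure after an $O(\Gamma)$-fold increase in sample size. For error exponents, the worst-case loss is exactly $\Gamma$.

## 4 Goodness as concavity of the variance

We begin with the characterization, which needs no assumption beyond Definition 2.1.

**Theorem 4.1 (Characterization of good schemes).**

1. After passing to a sufficient statistic and applying an affine map to the parameter, every good scheme has the form $\{P_\mu\}_{\mu\in M}$. Here $\Theta=\mathbb R^d$, the set $M\subset\mathcal M$ is relatively open and convex, and $\mathcal F$ consists of the affine functions.
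2. A scheme of this form is good if and only if, for all $\mu\in M$ and all $h$ parallel to $M$, the function $f(m)=v^\top V(m)v$ with $v=V(\mu)^{-1}h$ satisfies
$$f(m)\le f(\mu)+\nabla f(\mu)\cdot(m-\mu)\qquad\text{for all }m\in\mathcal M. \tag{4.1}$$
3. An exponential family is good on $M=\mathcal M$ if and only if $V$ is concave.

The proof rests on an exact formula for the curvature of $\Lambda_\mu$ in the mean.

**Lemma 4.1.** Let $\mu,m\in\mathcal M$ and $h\in\mathbb R^d$. Put $a=\theta(m)-\theta(\mu)$, $v=V(\mu)^{-1}h$ and $f=v^\top V(\cdot)v$. Then
$$\frac{d^2}{ds^2}\Big|_{s=0}\Lambda_{\mu+sh}(a)=f(m)-f(\mu)-\nabla f(\mu)\cdot(m-\mu).$$

*Proof of Theorem 4.1.* For part 1, choose a basis $1,T_1,\dots,T_d$ of $\mathcal F$. Let $\pi$ be the law of $T$ under one member of the scheme. Continuity and full support imply that $\pi$ is not supported on a hyperplane. Finiteness in Definition 2.1 gives $\Theta=\mathbb R^d$. All log-likelihood ratios are affine in $T$, so $T$ is sufficient and has law $P_{\mu(\xi)}$, where $\mu(\xi)=\mathbb E_\xi T$.

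As $t\downarrow0$, the concave functions $t^{-1}\log\mathbb E_\xi e^{\pm tT_i}$ converge to $\pm\mu_i(\xi)$. Hence $\mu(\xi)$ is affine, and its image $M$ is relatively open and convex. Concavity in $\xi$ is then equivalent to concavity on $M$.

For part 2, take the support of $\pi$ as the sample space. The domination requirement holds because, for $\theta$ in a cube, $e^{\theta\cdot x}$ is at most the sum of its values at the vertices. So goodness means that $\mu\mapsto\Lambda_\mu(a)$ is concave on $M$ for every $a$. Since $\Theta=\mathbb R^d$, every $a$ equals $\theta(m)-\theta(\mu)$ for some $m\in\mathcal M$. Lemma 4.1 now gives (4.1).

For part 3, either condition implies $\Theta=\mathbb R^d$, by Definition 2.1 or by Lemma 2.2. When $M=\mathcal M$, the vector $v$ ranges over $\mathbb R^d$ at each $\mu$. Thus (4.1) says that every function $v^\top V(\cdot)v$ is concave. ∎

*Proof of Lemma 4.1.* Let $\theta_s=\theta(\mu+sh)$. Differentiating $\nabla A(\theta_s)=\mu+sh$ twice gives
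$$\dot\theta_0=v,\qquad \ddot\theta_0=-V(\mu)^{-1}\nabla^3A(\theta_0)[v,v,\cdot]=-\nabla f(\mu). \tag{4.2}$$
Since $\Lambda_{\mu+sh}(a)=A(\theta_s+a)-A(\theta_s)$, its second derivative at $0$ is $v^\top(V(m)-V(\mu))v+(m-\mu)\cdot\ddot\theta_0$. ∎

### 4.1 Example: new good schemes

The three classical variance functions are a constant matrix, $\operatorname{diag}\mu$, and $\operatorname{diag}\mu-\mu\mu^\top$. Theorem 4.1 makes it easy to verify others.

**Proposition 4.1.** The family on $\{0,1,2\}$ with base weights $(1,c,1)$, $c>0$, is good if and only if $\sqrt2\le c\le4$.

The binomial family is the single case $c=2$.

*Proof.* On the line, $dV/d\mu=(\log A'')'$. So $V$ is concave exactly when $\log A''$ is concave. With $z=2\cosh\theta$, we have $A=\theta+\log(z+c)$ and
$$A''=\frac{cz+4}{(z+c)^2},\qquad(\log A'')''=\frac{4c(z+c)}{(cz+4)^2}-\frac{2(cz+4)}{(z+c)^2}.$$
The condition is therefore $(2c)^{1/3}(z+c)\le cz+4$ for all $z\ge2$. Comparing values at $z=2$ gives $c\le4$, and comparing slopes gives $c\ge\sqrt2$. ∎

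**Proposition 4.2.** Let $d\ge2$. Draw one item with probability $1-x$, and two independent items with probability $x$, from a distribution $q$ on $d$ categories. Record the category counts. As $x\in(0,1)$ and $q>0$ vary, these laws form a good scheme. It is neither a product of lower-dimensional families nor an affine submodel of a product of classical schemes.

*Proof.* This is the exponential family with $e^{A}=S(1+S)$, where $S=\sum_ie^{\theta_i}$, $x=S/(1+S)$ and $q_i=e^{\theta_i}/S$. Its mean is $\mu=(1+x)q$, so $x=\sum_i\mu_i-1$ and
$$\theta_i=\log\mu_i+\log x-\log(1-x)-\log(1+x).$$
Differentiating in $\mu$ yields
$$\|h\|_\mu^2=\sum_i\frac{h_i^2}{\mu_i}+\frac{(\sum_ih_i)^2}{\psi(x)},\qquad\psi(x)=\frac{x(1-x^2)}{1+x^2}.$$
Since $\psi''(x)=4x(x^2-3)/(1+x^2)^3<0$, this expression is jointly convex in $(\mu,h)$. Therefore $u^\top V(\mu)u=\sup_h\{2u\cdot h-\|h\|_\mu^2\}$ is concave in $\mu$, and the scheme is good.

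The polytope $\overline{\mathcal M}=\{\mu\ge0:1\le\sum_i\mu_i\le2\}$ has $e_1,\dots,e_d,\mathbf 1$ among its facet normals. Any $d$ of these are independent, so they do not lie in the union of two complementary proper subspaces. Hence the family is not a product.

Along a line, the Fisher information of a product of classical schemes has the form $c+\sum_ja_j^2/(b_j+a_js)$ with $b_j>0$. Each of its poles on the negative axis has positive residue. Along $\mu+se_1$, our Fisher information is
$$\frac1{\mu_1+s}+\frac1{x+s}+\frac1{1-x-s}-\frac1{1+x+s}.$$
As $\mu_1<1+x$, it has residue $-1$ at $s=-(1+x)$. Fisher information is preserved by sufficient statistics, which proves the last claim. ∎

### 4.2 Rigidity of the classical schemes

The familiar classes of exponential families contain no further examples. The proof is in Appendix B.

**Theorem 4.2 (Rigidity).** Suppose a family is good on its whole mean space. Up to an invertible affine change of the observation, the following hold.

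1. If it has Lebesgue densities, it is a Gaussian location family.
2. If it is infinitely divisible, it is a product of Gaussian location and Poisson families.
3. If it is supported on $\{0,1\}^d$, it is a product of discrete schemes.

Part 3 applies to all log-linear models with indicator features.

## 5 Failure of the two-point bound without goodness

Lemma 2.1 gives a test with risk at most $e^{-B(X,Y)}$ from one observation. We now show that this consequence alone forces goodness.

**Theorem 5.1 (Lower bound for arbitrary tests).** Suppose $V$ is not concave. There are $c,\beta>0$ such that for all large $k$, some hypotheses $X,Y\subset\mathcal M^{4k}$ have $B(X,Y)=\beta k$, while every test based on one observation has risk at least $e^{-(1-c)\beta k}$.

The idea is to perturb two components in opposite directions and hide the sign of the perturbation. Write $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$.

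**Lemma 5.1.** If $V$ is not concave, there are $\mu,\nu\in\mathcal M$, a vector $h$, and $\eta>0$ such that the laws $R_s=P_{\mu+sh}\otimes P_{\mu-sh}$, $\bar R=(R_\eta+R_{-\eta})/2$ and $Q=P_\nu\otimes P_\nu$ satisfy
$$\bar b:=\mathrm{BC}(\bar R,Q)\ >\ b:=\max_{|s|\le\eta}\mathrm{BC}(R_s,Q).$$

*Proof of Theorem 5.1.* Let $I=\{(\mu+sh,\mu-sh):|s|\le\eta\}$ and $J=\{(\nu,\nu)\}$. Take $X=(I\times J)^k$ and $Y=(J\times I)^k$. Then $B(X,Y)=\beta k$ with $\beta=-2\log b>0$.

Put $U=\bar R\otimes Q$ and $U'=Q\otimes\bar R$. The laws $U^{\otimes k}$ and $U'^{\otimes k}$ are mixtures over $X$ and $Y$, respectively. So the risk of any test is at least the Bayes error between them.

The convex function $s\mapsto\log\int(dU)^s(dU')^{1-s}$ is symmetric about $1/2$, where it equals $2\log\bar b$. By the theorem of Chernoff (1952), the Bayes error is $\bar b^{2k}e^{-o(k)}$. Any $c\in(0,1)$ with $\bar b>b^{1-c}$ now works. ∎

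To prove the lemma, we expand around the geometric midpoint of two members of the family. Liu et al. (2021, Section 6) use this device to write the curvature of the exponential loss as a Bhattacharyya coefficient times a moment at the midpoint.

*Proof of Lemma 5.1.* For some $v$ and $\mu$, the Hessian of $f=v^\top V(\cdot)v$ at $\mu$ has a positive eigenvalue. So there are points $m$ arbitrarily close to $\mu$ with
$$\kappa:=f(m)-f(\mu)-\nabla f(\mu)\cdot(m-\mu)>0.$$
Put $a=\theta(m)-\theta(\mu)$ and $h=V(\mu)v$. Take $m$ close enough that $\theta(\mu)+2a\in\Theta$, and let $\nu$ have this natural parameter.

The geometric midpoint of $R_0$ and $Q$ is $S=P_m\otimes P_m$. Let $b_0=\mathrm{BC}(R_0,Q)$. For any law $R$ with density $r$ relative to $R_0$ and $\mathbb E_Sr<\infty$,
$$\frac{\mathrm{BC}(R,Q)}{b_0}=\mathbb E_S\sqrt r=\frac{1+\mathbb E_Sr}{2}-\frac12\mathbb E_S(\sqrt r-1)^2. \tag{5.1}$$

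Let $r_s=dR_s/dR_0$. By Lemma 4.1,
$$\mathbb E_Sr_s=\exp\big(\Lambda_{\mu+sh}(a)+\Lambda_{\mu-sh}(a)-2\Lambda_\mu(a)\big)=1+\kappa s^2+o(s^2).$$
Since $\Theta$ is open, $r_s$ and $\sqrt{r_s}$ are smooth curves in $L^2(S)$ near $s=0$. The derivative of $r_s$ at $0$ is $v\cdot(T_1-T_2)$, where $T_1,T_2$ are the two components. Its second moment under $S$ is $2f(m)>0$. Thus (5.1) gives
$$b/b_0\le1+\max\{0,\ \kappa/2-f(m)/4\}\,\eta^2+o(\eta^2).$$

For $\bar r=(r_\eta+r_{-\eta})/2$ the first-order terms cancel. Hence $\mathbb E_S(\sqrt{\bar r}-1)^2\le\mathbb E_S(\bar r-1)^2=O(\eta^4)$, and (5.1) gives
$$\bar b/b_0=1+\kappa\eta^2/2+o(\eta^2).$$
It follows that $\bar b>b$ for small $\eta$. ∎

## 6 Affine tests in general exponential families

The previous section rules out the bound of Lemma 2.1 when $\Gamma>1$. We now find the bound that replaces it. Let $E_{\rm all}(X,Y)$ and $E_{\rm aff}(X,Y)$ denote $\liminf_n-\frac1n\log$ of the optimal risk among all tests and among affine tests, respectively.

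**Theorem 6.1 (Exact loss of affine tests).** If $\Gamma<\infty$, then for every $N$ and all hypotheses $X,Y\subset\mathcal M^N$:

1. Some affine $\phi$ has $\mathcal R(\phi)\le e^{-B(X,Y)/\Gamma}$.
2. Some affine test has risk at most $e^{-nC(X,Y)/\Gamma}$ for every $n$.

Moreover, for every $\Gamma\in[1,\infty]$, we have $E_{\rm all}=C(X,Y)$ and
$$\inf_{N,X,Y}\frac{E_{\rm aff}(X,Y)}{E_{\rm all}(X,Y)}=\frac1\Gamma.$$

We use three lemmas, of which the second is the usual Chernoff bound.

**Lemma 6.1 (Approximate joint convexity).** If $\Gamma<\infty$, then for all convex combinations,
$$D\Big(\sum_i\lambda_im_i\,\Big\|\,\sum_i\lambda_i\mu_i\Big)\le\Gamma\sum_i\lambda_iD(m_i\|\mu_i).$$

**Lemma 6.2 (Halfspace bound).** Let $\Theta=\mathbb R^d$, and let $H$ be an open halfspace meeting $\mathcal M$. If $D(m\|\mu)\ge r>0$ for all $m\in H\cap\mathcal M$, then $P_\mu(\bar T\in\overline H)\le e^{-nr}$.

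**Lemma 6.3 (Hard hypotheses for affine tests).** For each $0<\gamma<\Gamma$, some hypotheses satisfy $E_{\rm aff}(X,Y)\le B(X,Y)/\gamma$.

*Proof of Theorem 6.1.* Products have the same defect, so we take $N=1$ in parts 1 and 2. Define
$$F_X(m)=\inf\Big\{\sum_i\lambda_iD(m_i\|\mu_i):\ \sum_i\lambda_im_i=m,\ \mu_i\in X\Big\},$$
and define $F_Y$ likewise. These are finite convex functions on $\mathcal M$, so they are continuous. By Lemma 6.1 and the convexity of $X$,
$$\frac1\Gamma\min_{\mu\in X}D(m\|\mu)\le F_X(m)\le\min_{\mu\in X}D(m\|\mu). \tag{6.1}$$

For part 1, put $r=B(X,Y)/\Gamma$. Equations (2.3) and (6.1) give $r-F_X\le F_Y-r$. The left side is concave and the right side is convex, so some affine $\phi$ lies between them on the open convex set $\mathcal M$. By Lemma 2.2, equality in (2.2) is attained for every $a$. For $\mu\in X$, we therefore have
$$\log\mathbb E_\mu e^{-\phi(T)}=\max_m\{-\phi(m)-D(m\|\mu)\}\le\sup_m\{-\phi(m)-F_X(m)\}\le-r.$$
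The bound on $Y$ is symmetric.

For part 2, put $r=C(X,Y)/\Gamma$. The open convex sets $\{F_X<r\}\supset X$ and $\{F_Y<r\}\supset Y$ are disjoint. Indeed, a common point $m$ would have $D(m\|\mu),D(m\|\nu)<C(X,Y)$ for some $\mu\in X$ and $\nu\in Y$, contradicting (2.3). Choose an affine $\phi$ that is positive on the first set and negative on the second. By (6.1), Lemma 6.2 bounds both error probabilities by $e^{-nr}$.

Next we identify $E_{\rm all}$ by a standard covering argument. Chernoff's theorem for a closest pair gives $E_{\rm all}\le C(X,Y)$. Conversely, fix $r<C(X,Y)$. For each $(\mu,\nu)\in X\times Y$, the ratio $L=\log(p_\mu/p_\nu)$ satisfies
$$\mathbb E_\mu e^{-(1-s)L}=\mathbb E_\nu e^{sL}<e^{-r}$$
for some $s$. With $L$ and $s$ fixed, both bounds persist in a neighborhood of $(\mu,\nu)$.

By compactness, $X$ and $Y$ have finite partitions such that each pair of cells has a test with risk at most $e^{-nr}$. Accept $X$ if some cell of $X$ wins against all cells of $Y$. A union bound gives risk $O(e^{-nr})$, so $E_{\rm all}=C(X,Y)$.

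The final identity follows from part 2, Lemma 6.3 and $B\le C$. ∎

It remains to prove the three lemmas.

*Proof of Lemma 6.1.* Take points $\xi_i\in\mathcal M$ and vectors $h_i$, with $\lambda$-averages $\xi$ and $h$. For every $u$,
$$\sum_i\lambda_i\|h_i\|_{\xi_i}^2\ge\sum_i\lambda_i\big(2u\cdot h_i-u^\top V(\xi_i)u\big)\ge2u\cdot h-\Gamma\,u^\top V(\xi)u.$$
The maximum of the right side is $\|h\|_\xi^2/\Gamma$. Apply this with $h_i=m_i-\mu_i$ and $\xi_i=\mu_i+th_i$, and integrate as in (2.1). ∎

*Proof of Lemma 6.2.* Write $H=\{x:a\cdot x>t\}$. By continuity, $D(\cdot\|\mu)\ge r$ on $\overline H\cap\mathcal M$, so $a\cdot\mu<t$. As $\tau\to\infty$, the mean of $a\cdot T$ at natural parameter $\theta(\mu)+\tau a$ tends to its essential supremum, which exceeds $t$. So for some $\tau>0$ the tilted mean $m$ has $a\cdot m=t$. Markov's inequality and (2.2) give
$$P_\mu(a\cdot\bar T\ge t)\le e^{n(\Lambda_\mu(\tau a)-\tau t)}=e^{-nD(m\|\mu)}\le e^{-nr}.\qquad∎$$

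*Proof of Lemma 6.3.* We arrange the components in a square array, and let $X$ vary with the row index and $Y$ with the column index. Closest pairs then lie near the common center, whereas an affine test must also cope with the larger variance at the vertices.

*Construction.* By approximating weights with rationals and repeating points, we find $u$ and $(m_i)_{i\in\mathbb Z_q}$ such that
$$u^\top\bar Vu>\gamma\,u^\top V(\mu_0)u,\qquad\text{where }\ \mu_0=\frac1q\sum_im_i,\quad\bar V=\frac1q\sum_iV(m_i).$$
Put $h=\bar Vu$ and $\sigma^2=u^\top\bar Vu$. Cauchy–Schwarz gives
$$\|h\|_{\mu_0}^2\ge\frac{(u\cdot h)^2}{u^\top V(\mu_0)u}>\gamma\sigma^2. \tag{6.2}$$
Take $N=q^2$ components, indexed by $(i,j)\in\mathbb Z_q^2$. For small $\delta>0$ and $s\in\mathbb Z_q$, set
$$\mu^s_{ij}=m_{i+s}+\delta h,\qquad\nu^s_{ij}=m_{j+s}-\delta h.$$
Let $X=\operatorname{conv}\{\mu^s\}$ and $Y=\operatorname{conv}\{\nu^s\}$.

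*The closest pair.* Points of $X$ and $Y$ have the form $\mu_{ij}=\mu_0+\delta h+\alpha_i$ and $\nu_{ij}=\mu_0-\delta h+\beta_j$, with $\sum_i\alpha_i=\sum_j\beta_j=0$. Hence
$$\sum_{i,j}\|\mu_{ij}-\nu_{ij}\|^2_{\mu_0}=4N\delta^2\|h\|^2_{\mu_0}+q\sum_i\|\alpha_i\|^2_{\mu_0}+q\sum_j\|\beta_j\|^2_{\mu_0}. \tag{6.3}$$
In particular, $X$ and $Y$ are disjoint.

The distance $B(\mu,\nu)$ is the midpoint Jensen gap of $A$, so it is comparable to $|\mu-\nu|^2$ on compact sets. The choice $\alpha=\beta=0$ gives $B(X,Y)=O(\delta^2)$. By (6.3), a closest pair must then have $\alpha,\beta=O(\delta)$. At such a pair, Taylor expansion shows that $B$ is $\frac18+o(1)$ times (6.3). Thus, as $\delta\to0$,
$$B(X,Y)\ge(1-o(1))\,\tfrac12N\delta^2\|h\|^2_{\mu_0}. \tag{6.4}$$

*Affine tests.* Define
$$x^s_{ij}=\mu^s_{ij}-\delta V(m_{i+s})u,\qquad y^s_{ij}=\nu^s_{ij}+\delta V(m_{j+s})u.$$
By (2.1), all of $D(x^s\|\mu^s)$ and $D(y^s\|\nu^s)$ are at most some $r_\delta=(1+o(1))\frac12N\delta^2\sigma^2$.

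Since $h=\bar Vu$, the averages of $x^s$ and of $y^s$ over $s$ both equal the constant array $\mu_0$. So every affine $\phi$ satisfies $\phi(x^s)\le0$ or $\phi(y^s)\ge0$ for some $s$. Consider the first case; the second is symmetric.

A constant $\phi$ has risk one. Under $P_{x^s}$, the nonconstant affine functions have uniformly bounded standardized third absolute moments. The Berry–Esseen theorem therefore gives $P_{x^s}(\phi(\bar T)<0)\ge1/3$ for large $n$, uniformly in $\phi$.

Fix $\epsilon>0$. By the law of large numbers, the sample likelihood ratio of $x^s$ to $\mu^s$ is at most $e^{n(r_\delta+\epsilon)}$ with $P_{x^s}$-probability tending to one. Changing measure gives, for large $n$,
$$P_{\mu^s}(\phi(\bar T)<0)\ge\tfrac14e^{-n(r_\delta+\epsilon)}.$$
Hence $E_{\rm aff}\le r_\delta$. By (6.2) and (6.4), this is at most $B(X,Y)/\gamma$ for small $\delta$. ∎

Theorems 4.1, 5.1 and 6.1 together give the following equivalence.

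**Corollary 6.1.** For an exponential family, the following are equivalent:

- it is good on its whole mean space;
- its variance function is concave;
- all hypotheses in all its products admit a one-observation test with risk at most $e^{-B(X,Y)}$;
- affine tests attain the optimal error exponent for all hypotheses in all its products.

### 6.1 Finite-sample guarantees for testing and estimation

The next result extends the near-optimality theorems of Goldenshluger et al. (2015) and Juditsky and Nemirovski (2009) to all families with finite defect.

**Corollary 6.2.** Let $\Gamma<\infty$, $0<\epsilon<1/4$, and
$$n\ge2\Gamma n_0\,\frac{\log(2/\epsilon)}{\log(1/(4\epsilon))}.$$

1. If some test has risk at most $\epsilon$ with $n_0$ observations, then so does an affine test with $n$ observations.
2. Let $X\subset\mathcal M^N$ be compact and convex. Suppose that some estimator of $g\cdot\mu$ from $n_0$ observations has error at most $\delta$ with probability at least $1-\epsilon$, for every $\mu\in X$. Then so does an affine function of the mean of $n$ observations.

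*Proof.* Put $r=\log(2/\epsilon)/n$. We have $\int\min(dP,dQ)\ge\frac12\mathrm{BC}(P,Q)^2$. So any pair that can be tested with risk $\epsilon$ from $n_0$ observations satisfies
$$B(\mu,\nu)\ge\frac{\log(1/(4\epsilon))}{2n_0}\ge\Gamma r. \tag{6.5}$$
Part 1 now follows from Theorem 6.1.

For part 2, we may again take $N=1$. The assumed estimator shows that (6.5) holds whenever $\mu,\nu\in X$ and $|g\cdot(\mu-\nu)|>2\delta$. Let $Z$ be the convex set of pairs $(\sum_i\lambda_im_i,\sum_i\lambda_i\mu_i)$ with $\mu_i\in X$ and $\sum_i\lambda_iD(m_i\|\mu_i)<r$. If $(m,\mu)$ and $(m,\nu)$ lie in $Z$, then Lemma 6.1 and (2.3) give $B(\mu,\nu)<\Gamma r$. Hence $|g\cdot(\mu-\nu)|\le2\delta$.

On the open convex set $\{F_X<r\}$, it follows that
$$\sup_{\mu:(m,\mu)\in Z}g\cdot\mu-\delta\ \le\ \inf_{\mu:(m,\mu)\in Z}g\cdot\mu+\delta.$$
The left side is concave in $m$ and the right side is convex. Choose an affine $\hat g$ between them. Then $|\hat g(m)-g\cdot\mu|\le\delta$ whenever $\mu\in X$ and $D(m\|\mu)<r$.

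Each of the two events $\pm(\hat g(\bar T)-g\cdot\mu)>\delta$ has probability zero if the corresponding set misses $\mathcal M$. Otherwise Lemma 6.2 bounds its probability by $e^{-nr}=\epsilon/2$. ∎

### 6.2 Example: contingency tables and graphical models

To prove $\Gamma\le\gamma$, it suffices to find a function $W(\mu,u)$, concave in $\mu$, with
$$u^\top V(\mu)u\le W(\mu,u)\le\gamma\,u^\top V(\mu)u.$$
Appendix C does this for two models.

**Proposition 6.1.**

1. A $2\times2$ table with fixed nondegenerate margins and unknown odds ratio has $\Gamma\le8$. The same bound therefore holds for any number of independent tables with arbitrary margins.
2. A fully parameterized decomposable graphical model on finite alphabets with $k$ maximal cliques has $\Gamma\le k$, whatever the alphabet sizes. A binary path with $k$ edges has $\Gamma\ge(k+1)/2$.

In contrast, Lemma 2.2 gives $\Gamma=\infty$ for the gamma, negative binomial and von Mises families, and for Gaussians with unknown variance. In products of these families, affine tests can lose an arbitrarily large factor in the error exponent.

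## 7 Conclusion and Discussions

The variance function determines how far the guarantees of testing by convex optimization extend. Its concavity is equivalent to goodness on the whole mean space, and also to the validity of the two-point bound for arbitrary tests. Its concavity defect is exactly the worst-case loss of affine tests.

Our lower bounds and rigidity results allow hypotheses anywhere in the mean space, and the loss may be smaller on a restricted set of means. The guarantees for $\Gamma>1$ are statistical, and we make no claim about running time. Finally, Theorem 5.1 shows that arbitrary one-observation tests lose a constant factor in the exponent when $\Gamma>1$, but it does not identify that factor.

## References

- H. H. Bauschke and J. M. Borwein. Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, 2001.
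- L. Birgé. Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.*, 1984.
- L. D. Brown. *Fundamentals of Statistical Exponential Families*. IMS, 1986.
- M. V. Burnashev. On the minimax detection of an imperfectly known signal in a white noise background. *Theory Probab. Appl.*, 1979.
- H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.
- A. S. Dalalyan. Discussion on the paper: Hypotheses testing by convex optimization. arXiv:1502.00600, 2015.
- D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.*, 9(2):1645–1712, 2015.
- V. Guigues, A. Juditsky and A. Nemirovski. Hypothesis testing via Euclidean separation. arXiv:1705.07196, 2017.
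- A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
- A. Juditsky and A. Nemirovski. Hypothesis testing via affine detectors. arXiv:1604.02576, 2016.
- A. Juditsky and A. Nemirovski. *Statistical Inference via Convex Optimization*. Princeton University Press, 2020.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- B. Liu, E. Rosenfeld, P. Ravikumar and A. Risteski. Analyzing and improving the optimization landscape of noise-contrastive estimation. arXiv:2110.11271, 2021.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
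- V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.*, 1982.

## Appendix

### A Proof of Lemma 2.2 (consequences of a finite defect)

Dropping a positive semidefinite term in Definition 2.2 gives
$$\lambda V(m)\preceq\Gamma V(\lambda m+(1-\lambda)m'). \tag{A.1}$$
Fix a closed ball in $\mathcal M$ with center $\mu$ and radius $\rho$. Choose $m'$ on its boundary, on the opposite side of $\mu$ from $m$. Then (A.1) yields
$$V(m)\preceq\Gamma\,(1+|m-\mu|/\rho)\,V(\mu).$$

Along a ray $\theta(\mu)+ta$, the mean solves $\dot m=V(m)a$. By Grönwall's inequality, $m$ and hence $A$ stay bounded over bounded time intervals inside $\Theta$. If the ray reached $\partial\Theta$, Fatou's lemma would make $A$ finite there. This is impossible because $\Theta$ is open, so $\Theta=\mathbb R^d$.

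Next, (A.1) gives $(1-t)V(\mu)\preceq\Gamma V(\mu+t(m-\mu))$. By (2.1), it follows that $D(m\|\mu)\le\Gamma\|m-\mu\|_\mu^2$. Suppose $b$ is the unique maximizer of $a\cdot x$ on $\overline{\mathcal M}$. By (2.2),
$$\log\mathbb E_\mu e^{\tau a\cdot(T-b)}\ge\tau a\cdot(m-b)-\Gamma\|m-\mu\|_\mu^2.$$
Let $m\to b$ and then $\tau\to\infty$. Dominated convergence gives $P_\mu(T=b)\ge\exp(-\Gamma\|b-\mu\|_\mu^2)>0$. ∎

### B Proof of Theorem 4.2 (rigidity)

By Theorem 4.1, $V$ is concave and $\Theta=\mathbb R^d$.

**Families with densities.** Let $L$ be the space of directions of lines contained in $\mathcal M$. A nonnegative concave function on a line is constant, so $V$ is invariant under translations by $L$. By symmetry of the third derivatives of $A^*$, the vector $V(\mu)^{-1}a$ does not depend on $\mu$ when $a\in L$.

Hence the orthogonal complement $L'$ of $L$ with respect to $V(\mu)^{-1}$ does not depend on $\mu$ either. On $\mathcal M=L\oplus\mathcal M'$, where $\mathcal M'\subset L'$, the function $A^*$ is a quadratic on $L$ plus a function on $\mathcal M'$. So the family is the product of a Gaussian location family and a family with mean space $\mathcal M'$ and concave variance function.

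Suppose $L'\ne\{0\}$. The set $\overline{\mathcal M'}$ contains no line, so it has an extreme point and therefore an exposed point (Rockafellar, 1970, Section 18). By Lemma 2.2, the second factor has an atom. This contradicts the existence of a density.

**Infinitely divisible families.** Let $P_\mu$ have Gaussian covariance $\Sigma$ and Lévy measure $\Pi$. All exponential moments are finite. By the Lévy–Khintchine formula (Sato, 1999), $V=V(\mu)$ equals $\Sigma+\int xx^\top d\Pi$, and the cumulants of orders three and four are the corresponding moments of $\Pi$.

Fix $v$, and put $t=\int(v\cdot x)^2x\,d\Pi$ and $w=V^{-1}t$. By (4.2), the second derivative of $v^\top V(\cdot)v$ at $\mu$ in direction $Vv$ is
$$\int(v\cdot x)^4d\Pi-t^\top V^{-1}t=\int\big((v\cdot x)^2-w\cdot x\big)^2d\Pi+w^\top\Sigma w.$$
Concavity makes this nonpositive. Hence $\Sigma w=0$, and $(v\cdot x)^2=w\cdot x$ on $S=\operatorname{supp}\Pi\setminus\{0\}$.

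By polarization, the linear functions restricted to $S$ form an algebra. It separates points and has no common zero, so its restriction to any finite subset of $S$ contains all functions on that subset. Thus $S=\{x_1,\dots,x_k\}$ with $k\le d$, and the indicator of each $x_j$ is linear on $S$. An indicator is its own square, so it equals $w_j\cdot x$ for some $w_j$ with $\Sigma w_j=0$.

We can now write $T=b+G+\sum_jN_jx_j$, with a centered Gaussian $G$ and Poisson variables $N_j$, all independent. The $x_j$ are linearly independent, and $G$ lies in the complementary space $\bigcap_jw_j^\perp$. This is the claimed product.

**Binary statistics.** Here $V_{ii}=\mu_i(1-\mu_i)$. The second derivative $H(h)$ of $V$ in direction $h$ is negative semidefinite, with $H_{ii}(h)=-2h_i^2$. Its $i$th row therefore vanishes when $h_i=0$. For $i\ne j$, the quadratic form $H_{ij}$ must then equal $-2c_{ij}(\mu)h_ih_j$.

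Thus $\partial_i\partial_j$ is the only second partial derivative of $V_{ij}$ that can be nonzero, and so all third partials vanish. It follows that $c_{ij}$ is constant and
$$V_{ij}(\mu)=a_{ij}(\mu)-c_{ij}\mu_i\mu_j$$
for an affine function $a_{ij}$.

As $\mu$ tends to a support point $x\in\{0,1\}^d$, we have $V(\mu)\to0$. Hence $a_{ij}(x)=c_{ij}x_ix_j$ on the support. Taking expectations gives $V_{ij}=c_{ij}V_{ij}$. So either $V_{ij}\equiv0$ and $c_{ij}=0$, or $c_{ij}=1$ and $x_ix_j$ is affine on the support.

Set $c_{ii}=1$. Taking $h=\mathbf 1$ shows that $(c_{ij})$ is a Gram matrix of unit vectors, so $c_{ij}=1$ is an equivalence relation. The matrix $V$ is block diagonal over its classes. Hence $A$ is additive and the blocks are independent. On the support of one block, the affine functions form an algebra that separates points, so they comprise all functions. Each block is therefore a discrete scheme. ∎

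### C Proof of Proposition 6.1 (bounds on the defect)

**Contingency tables.** Let the cells be $x_{ij}$, with means $\mu_{ij}$. Put $T=x_{11}$ and $w=\min_{ij}\mu_{ij}$, which is concave in $\mu_{11}$. Let $\kappa_3$ be the third cumulant of $T$.

A hypergeometric variable is a constant plus a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982), and exponential tilting preserves this property. Applying it to each cell gives $V\le w$ and $|\kappa_3|\le V$.

The probability of a table is proportional to $e^{\theta T}/\prod_{ij}x_{ij}!$. Hence, for every function $f$,
$$\mathbb E[x_{11}x_{22}f(T)]=e^\theta\,\mathbb E[x_{12}x_{21}f(T+1)].$$
Dividing the identity for $f(t)=t-\mu_{11}$ by the one for $f=1$ gives
$$1=\frac{(\mu_{11}+\mu_{22})V+\kappa_3}{\mu_{11}\mu_{22}+V}+\frac{(\mu_{12}+\mu_{21})V-\kappa_3}{\mu_{12}\mu_{21}+V}\le V\Big(\frac4w+\frac2{w^2}\Big).$$
If $w\ge1/2$, this yields $V\ge w/8$. If $w<1/2$, integrality of the cell with the smallest mean gives $V\ge w-w^2\ge w/2$. So $V\le w\le8V$, and $W=wu^2$ shows that $\Gamma\le8$.

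**Graphical models.** The mean $\mu$ specifies the clique marginals. Let $W(\mu,u)$ be the largest variance of $u\cdot T$ among all distributions with these marginals. It equals $\max_P\mathbb E_P(u\cdot T)^2-(u\cdot\mu)^2$, so it is concave in $\mu$. It is also at least $u^\top V(\mu)u$.

Order the cliques $K_1,\dots,K_k$ so that, for $i\ge2$, the separator $S_i=K_i\cap\bigcup_{j<i}K_j$ lies in an earlier clique. Write $u\cdot T=\sum_if_i(x_{K_i})$. For $i=k,\dots,2$, subtract $\mathbb E_\mu[f_i\mid x_{S_i}]$ from $f_i$ and add it to the function of that earlier clique. Finally, center $f_1$. This gives
$$u\cdot(T-\mu)=\sum_i\Delta_i(x_{K_i}),\qquad\mathbb E_\mu[\Delta_i\mid x_{S_i}]=0.$$
By the Markov property, the $\Delta_i$ are orthogonal under $P_\mu$. Any $P$ with the same clique marginals therefore satisfies
$$\operatorname{Var}_P(u\cdot T)\le k\sum_i\mathbb E_\mu\Delta_i^2=k\,u^\top V(\mu)u.$$
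Thus $\Gamma\le k$.

For the lower bound, take spins $x_0,\dots,x_k\in\{\pm1\}$ on a path, with zero field and all couplings equal to $J$ or all equal to $-J$. The two mean vectors average to that of the uniform distribution, under which $\sum_ix_i$ has variance $k+1$. Under coupling $J\to\infty$, this variance tends to $(k+1)^2$. Hence $\Gamma\ge(k+1)/2$. ∎
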